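# Thresholds and Optimal Rates for Non-Rigid Point Set Matching with Multi-Way Affinities

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-way affinities are used in computer vision to match two point sets that differ by an unknown deformation. Existing recovery guarantees treat the affinities as independent, or confine the deformation to a parametric or monotone family. We analyze the geometric problem for general smooth deformations. Two clouds, each with order $n$ points in dimension $d$, contain order $s$ hidden pairs $(x,f(x)+\text{noise})$, and all other points are outliers. The map $f$ has smoothness $\beta>1$, the noise has level $\sigma$, and the densities of the clouds have smoothness $\gamma$. We prove that, up to logarithmic factors, the number of correct matches needed to estimate $f$ is
$$\max\big\{n^{2/(\beta+1)},\ n\sigma^{d(\beta-1)/(2\beta)},\ n^2\sigma^{d+2\gamma}\big\}.$$
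Below this number, the clouds can be indistinguishable from independent ones. Above it, a polynomial time algorithm with no initialization attains the minimax error, which we also determine. The algorithm runs in almost linear time when a constant fraction of the points are matched, and it tolerates noise polynomially larger than the spacing of the points.

## 1 Introduction

A common approach to point set matching forms a hypergraph whose nodes are the $N\approx n^2$ candidate matches. A set of $m$ candidates receives a large affinity if one simple transformation explains all of them [2]. Ghoshdastidar and Dukkipati [1] asked why such affinities work, and what is gained by increasing $m$. They modelled the correct matches as a planted group of $\sqrt N$ nodes in a hypergraph with independent hyperedges.

In applications, however, all $N^m$ affinities are computed from the same $O(n)$ noisy coordinates, so raising $m$ creates no new data. A model with independent hyperedges cannot say how much noise, clutter or deformation can be tolerated. Two examples show what is needed.

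**Example 1.** Feature points are extracted from two images of a deforming object. The deformation is smooth but has no parametric form, and most features may have no partner. The standard methods [3, 4] optimize a non-convex objective locally.

**Example 2.** In particle image velocimetry [5], tracer particles in a fluid are photographed twice. If the flow is incompressible, both clouds are uniformly distributed, so their distributions say nothing about the flow. The particles may also be too dense to be followed individually.

The theory of geometric matching covers known transformations [6, 7] and unknown orthogonal, linear or affine ones [8, 9, 10, 11]. Nonparametric results assume that the map is monotone or is the gradient of a convex function, so that the two distributions determine it [12, 13]. The closest result for general smooth maps is due to Arias-Castro *et al.* [14], who found how many *independent* random points a smooth graph can contain. Their count suggests the first term of our threshold. It does not cover noise, nor the candidate matches, which form a product set. We know of no earlier recovery threshold or minimax rate for matching under a general smooth deformation.

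We prove the following results, with optimality understood up to logarithmic factors.

**(1)** We find the number of correct matches needed at every noise level, and attain it in polynomial time.

**(2)** We find the minimax error above this threshold. It jumps at the threshold from polynomially small to constant.

**(3)** We quantify the gain from higher orders. For noiseless planar data and a smooth enough deformation, affinities of order $4,7,11,\dots$ find planted matchings of size $N^{1/3},N^{1/4},N^{1/5},\dots$. Each exponent is optimal on the corresponding smoothness class.

**(4)** For the setting of Example 2 with no outliers, we show that losing the correspondences replaces the sample size $n$ by $\min\{n,\sigma^{-d}\}$.

## 2 Planted matchings under a smooth deformation

To avoid boundary effects we work on the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, with $d\ge2$ and distance $|x-y|$. Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$ modulo $\mathbb Z^d$. The Hölder norm $\|\cdot\|_\gamma$ bounds all derivatives up to order $\lceil\gamma\rceil-1$, together with the Hölder constant, of exponent $\gamma+1-\lceil\gamma\rceil$, of the highest ones.

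Fix $\beta>1$, $\gamma>0$ and $L\ge200$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on fixed parameters. The quantities $1\le s\le n$ and $0\le\sigma\le1$ may vary arbitrarily as $n\to\infty$. Throughout, $t=\log n$.

### 2.1 The two point sets

An *instance* has three parts.

- The deformation $f:\mathbb T\to\mathbb T$ satisfies $\|Df\|_{\beta-1}\le L$ and $\|Df(x)^{-1}\|\le L$ for all $x$. It need not be close to the identity.
- The correct matches are pairs $(x,f(x)+\sigma z)$. The points $x$ form a Poisson process of intensity $su(x)$ with $1\le u\le L$, and the vectors $z$ are independent standard Gaussians.
- The outliers form two further independent Poisson processes, one for each cloud. They may be absent.

The set $X$ consists of the first coordinates of the matches and the first outlier process. The set $Y$ consists of the second coordinates and the second outlier process. We write their total intensities as $np$ and $nq$, and assume $\|p\|_\gamma,\|q\|_\gamma\le L$.

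Only the unordered sets $X$ and $Y$ are observed. The functions $f,u,p,q$ are unknown, while $n,s,\sigma,\beta,\gamma,L$ are given.

### 2.2 The affinities

Put $\ell=\lceil\beta\rceil-1$ and $m=\binom{d+\ell}{d}+1$. Any $m-1$ matches in general position determine a polynomial map $g$ of degree at most $\ell$. Testing one more match against $g$ gives an $m$-way affinity. For $d=2$ and $\ell=1$, this tests the preservation of area ratios among four points, as in the experiments of [1].

For a cube $Q$ with side $h$ and centre $x_Q$, and a resolution $\tau$, define
$$S(g)=\sum_{x\in X}\sum_{y\in Y}w(x)\,K\Big(\frac{y-g(x)}{\tau}\Big),\qquad K(v)=\int k(z+v)k(z)\,dz. \tag{1}$$
Here $k$ is a product of compactly supported, piecewise polynomial $C^1$ functions of one variable. It satisfies $\|k\|_2=1$, and its moments of order less than $M$ vanish, for a fixed integer $M\ge\gamma(2\beta+d)/(2\beta-2)$. The window is $w(x)=w_0((x-x_Q)/h)$, where $w_0\ge0$ is a fixed nonzero piecewise polynomial $C^M$ function supported in $(-\frac12,\frac12)^d$.

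Thus $S(g)$ is a column sum of a flattened affinity tensor of order $m$, except that we take the columns from a grid. The affinities have both signs, which makes false matches nearly cancel. The statistic is a form of the windowed cross-correlation used in velocimetry [5].

Call $g(x)=\sum_{|\alpha|\le\ell}c_\alpha(x-x_Q)^\alpha$ *admissible* if $c_0\in[0,1)^d$, the other coefficients have entries in $[-2L,2L]$, and $\|Dg(x_Q)^{-1}\|\le2L$. Let $\mathcal G_r$ be the set of admissible maps with $c_\alpha\in rh^{-|\alpha|}\mathbb Z^d$ for all $\alpha$.

## 3 Matching algorithm and its optimality

---
**Algorithm 1** Non-rigid matching by $m$-way affinities

1. Set $\tau=\max\{\sigma,(t^9/s)^{\beta/d}\}$.
2. Let $h$ be the smallest reciprocal of an integer with $h^{2\beta+d}\ge t^8\tau^2(s+n^2\tau^d)/s^2$.
3. Partition $\mathbb T$ into cubes of side $h$.
4. On each cube, let $\hat f$ be a maximizer of $S(g)$ over $g\in\mathcal G_{h^\beta}$.

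---

### 3.1 Threshold and error of the algorithm

Define
$$s_*=\max\Big\{n^{\frac2{\beta+1}},\ n\sigma^{\frac{d(\beta-1)}{2\beta}},\ n^2\sigma^{d+2\gamma}\Big\},$$
$$R=s^{-\beta/d}+\Big(\frac{\sigma^2}{s}+\frac{n^2\sigma^{d+2}}{s^2}\Big)^{\frac\beta{2\beta+d}}+\frac{n^2\sigma^{d+2\gamma+1}}{s}.$$
Call a law of $(X,Y)$ *uninformative* if $X$ and $Y$ are independent and each has a translation invariant law. Running times count arithmetic operations.

**Theorem 1.** *There is a constant $C$ such that the following hold for large $n$.*

*(a) If $s\ge s_*t^9$, then with probability $1-o(1)$, uniformly over instances, Algorithm 1 runs in polynomial time and*
$$\sup_x|\hat f(x)-f(x)|\le Rt^C.$$
*If also $s\gtrsim n$, this error can be attained in time $O(n^{1+\eta})$ for any fixed $\eta>0$.*

*(b) If $s\ge s_*$, then for every estimator and every $x_0$, some instance has $|\hat f(x_0)-f(x_0)|\ge Rt^{-C}$ with probability at least $1/4$.*

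*(c) If $s\le s_*t^{-C}$, there is a prior on instances under which the law of $(X,Y)$ is within $o(1)$, in total variation, of an uninformative law. For every estimator and every $x_0$, some instance has $|\hat f(x_0)-f(x_0)|\ge1/8$ with probability at least $1/2-o(1)$.*

Each term of $s_*$ has its own cause. A smooth map passes through $n^{2/(\beta+1)}$ false matches by chance. Below the second term, the correct matches in a window of side $\sigma^{1/\beta}$ are lost in the fluctuation of the false ones. Below the third, smooth variations of the two densities can cancel the correlation created by the matching.

For illustration, take $d=\beta=2$, $\gamma=1$ and $s\asymp n$. The spacing of the points is $n^{-1/2}$, and the optimal error is as follows.

| Noise $\sigma$ | Optimal error, up to logarithms |
|---|---|
| below $n^{-1}$ | $n^{-1}$ |
| $n^{-1}$ to $n^{-1/2}$ | $(\sigma^2/n)^{1/3}$ |
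| $n^{-1/2}$ to $n^{-3/11}$ | $\sigma^{4/3}$ |
| $n^{-3/11}$ to $n^{-1/4}$ | $n\sigma^5$ |
| above $n^{-1/4}$ | constant |

Setting $\sigma=0$ gives the dependence on the order of the affinities.

**Corollary 2.** *Let $\sigma=0$, $\beta=\ell+1$ and $N=n^2$. Affinities of order $\binom{d+\ell}d+1$ estimate $f$ consistently when $s\ge N^{1/(\ell+2)}t^9$. No method, of any order or running time, does so on this class when $s\le N^{1/(\ell+2)}t^{-C}$.*

We next consider the matches themselves. An *error* is a missed correct pair or a declared false pair.

**Corollary 3.** *Let $s\ge s_*t^9$, and declare $(x,y)$ a match when $|y-\hat f(x)|\le\rho$.*

*(i) If $n^2\sigma^d=o(s)$, a suitable $\rho$ gives $o(s)$ errors with probability $1-o(1)$. If $n^2\sigma^d\gtrsim s$, every method makes $\gtrsim s$ errors in expectation on some instance, even when it is given $f$.*

*(ii) If $s\gtrsim n$, $\beta>2$ and $\sigma=o(n^{-2/d}t^{-1/2})$, a suitable $\rho$ gives no errors with probability $1-o(1)$.*

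So, above $s_*t^9$, almost exact matching is possible at the same noise levels as with a known deformation.

Several lower bounds in Theorem 1 use outliers. The next result shows that the saturation at $\sigma^{-d}$ samples occurs without them.

**Theorem 4.** *Restrict to instances with $s=n$, $u=1$, no outliers and volume preserving $f$. Let $\sigma\le n^{-\eta}$ for a fixed $\eta>0$. In the sense of Theorem 1(a) and (b), the optimal error is*
$$n^{-\beta/d}+\Big(\frac{\sigma^2}{\min\{n,\sigma^{-d}\}}\Big)^{\frac\beta{2\beta+d}},$$
*and it is attained in time $O(n^{1+\eta})$.*

## 4 Analysis of the matching problem

The analysis has three steps.

**(1)** We show that $S$ has a quadratic peak at the Taylor polynomial of $f$, and no competing peak.

**(2)** We hide the matching entirely, using either a random deformation or random outlier intensities.

**(3)** We bound the effect of a local change of $f$ on the law of the unordered data.

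The lemmas are proved in the supplementary material. We write "w.o.p." for "with probability $1-n^{-\omega(1)}$", $\|\cdot\|_Q$ for the supremum over $Q$, and $g_*$ for the Taylor polynomial of $f$ of degree $\ell$ at $x_Q$. Then $\|f-g_*\|_Q\lesssim h^\beta$. If $r=o(h)$, rounding the coefficients of $g_*$ towards zero gives an element of $\mathcal G_r$ within $Cr$ of $g_*$.

**Lemma 5.** *Let $h,\tau\to0$ satisfy*
$$\max\{\sigma,h^\beta\}\le\tau,\qquad sh^d\ge1,\qquad n\tau^{d+2\gamma}\le1,\qquad(\tau/h)^M\le\tau^\gamma, \tag{2}$$
*and put*
$$\varepsilon=\varepsilon(h,\tau)=h^\beta+t^4\tau\sqrt{\frac{s+n^2\tau^d}{s^2h^d}}+\frac{n^2\tau^{d+2\gamma+1}}s .$$
*For each fixed cube $Q$ and admissible $g$, with $\delta=\min\{\tau,\|g-g_*\|_Q\}$, we have w.o.p.*
$$c\delta^2-C\varepsilon^2\le\frac{\tau^2}{sh^d}\big(S(g_*)-S(g)\big)\le C(\delta^2+\varepsilon^2). \tag{3}$$

**Lemma 6.** *Let $s\ge s_*t^9$ and $s\gtrsim n$, and let $h,\tau$ be as in Algorithm 1. For any fixed $\eta>0$, an estimate with uniform error $O(\varepsilon(h,\tau))$ can be computed w.o.p. in time $O(n^{1+\eta})$.*

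*Proof of Theorem 1(a).* We claim that $\varepsilon=o(\tau)$. By the choice of $h$, we have $\varepsilon\asymp h^\beta+n^2\tau^{d+2\gamma+1}/s$ and
$$(h^\beta/\tau)^{(2\beta+d)/\beta}\asymp \frac{t^8}{s\tau^{d/\beta}}+\frac{t^8n^2\tau^{d(\beta-1)/\beta}}{s^2}.$$
The first term on the right is at most $1/t$. If $\tau=\sigma$, the second is at most $t^8(s_*/s)^2$, and $n^2\tau^{d+2\gamma}/s\le s_*/s$. If $\tau>\sigma$, then
$$n^2\tau^d/s=t^{9\beta}n^2/s^{\beta+1}\le t^{-9}, \tag{4}$$
so the second term is smaller than the first. This proves the claim, and shows that $n\tau^{d+2\gamma}=o(1)$.

The choice of $h$ also gives $h\ge s^{-1/d}$ and $h\ge\tau^{(d+2)/(2\beta+d)}$. Hence (2) holds.

There are polynomially many cubes and grid maps, so (3) holds for all of them at once. Comparing the maximizer with the rounding of $g_*$ gives $\delta\lesssim\varepsilon$ for the maximizer. Since $\varepsilon=o(\tau)$, this means $\|\hat f-f\|_Q\lesssim\varepsilon$. If $\tau=\sigma$ then $\varepsilon\lesssim t^4R$, and otherwise $\varepsilon\le\tau\le t^{9\beta/d}R$. Lemma 6 gives the faster running time. ∎

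We turn to lower bounds. The first uses a truncated second moment with a cycle expansion, as in graph matching [15], and a form of local nondeterminism [16]. Choosing the random deformation to be a gradient lets us control cycles of all lengths.

**Lemma 7.** *Suppose $s\le t^{-C}\max\{n^{2/(\beta+1)},n\sigma^{d(\beta-1)/(2\beta)}\}$ with $C$ large. There is a prior on instances, with $\sup_x|f(x)-x|\le1/8$, whose data law is within $o(1)$ of an uninformative law.*

The second rests on the form of the generating functional of a Gauss–Poisson process [17]. Matched pairs enter this functional in the same way as a covariance between the two outlier intensities.

**Lemma 8.** *(i) If $s\le n^2\sigma^{d+2\gamma}t^{-3}$, there is a prior with $f=\mathrm{id}$ whose data law is within $o(1)$ of an uninformative law.*

*(ii) If $\sigma\ge n^{-O(1)}$ and $|b|\le n^2\sigma^{d+2\gamma+1}/(st^3)$, there are priors with $f=\mathrm{id}$ and $f=\mathrm{id}+b$, respectively, whose data laws are within $o(1)$.*

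For the remaining bounds, fix a smooth function $\Psi$ supported in $(-\frac12,\frac12)^d$ that equals the second coordinate near $0$. For $h\le1$ and a small constant $c_1$, put
$$\psi(x)=c_1h^{\beta+1}\Psi((x-x_0)/h),\qquad v=(\partial_2\psi,-\partial_1\psi,0,\dots,0).$$
Let $f_\theta$, $0\le\theta\le1$, be the flow of $v$. It preserves volume. It is a rescaling of a fixed smooth flow run for time at most $c_1h^{\beta-1}$, so $\|f_\theta-\mathrm{id}\|_\beta\lesssim c_1$. Moreover, $|f_1(x_0)-x_0|=c_1h^\beta$ and $\|v\|_2\lesssim c_1h^{\beta+d/2}$.

Let $P_\theta$ be the data law with deformation $f_\theta$, with $u=1$, and with a constant outlier intensity $\lambda$ in both clouds.

**Lemma 9.** *We have $\mathrm{TV}(P_0,P_1)\lesssim sh^d$. For $\sigma>0$, we also have*

*(i) $\mathrm{TV}(P_0,P_1)\lesssim\sqrt s\,\sigma^{-1}\|v\|_2$, for any $\lambda\ge0$;*

*(ii) $\mathrm{TV}(P_0,P_1)\lesssim(s/n)\,\sigma^{-1-d/2}\|v\|_2$, if $\lambda=n$;*

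*(iii) $\mathrm{TV}(P_0,P_1)\lesssim\sigma^{-1-d/2}\|v\|_2+o(1)$, if $\lambda=0$, $s=n$ and $n\sigma^d\ge t^2$.*

Bounds that do not grow with $n$ are known for the divergence between a shuffled sample and an independent one [18]. Part (iii) instead compares two shuffled samples, and is linear in the perturbation.

*Proof of Theorem 1(b).* Consider the three choices
$$h=cs^{-1/d},\qquad h^{2\beta+d}=\sigma^2/s,\qquad h^{2\beta+d}=n^2\sigma^{d+2}/s^2.$$
Each has $h\le1$, since $s\ge s_*$. For each, Lemma 9 with $\lambda=n$ gives $\mathrm{TV}(P_0,P_1)\le1/2$. Every estimator therefore errs by at least $c_1h^\beta/2$, with probability at least $1/4$, under one of the two laws.

Lemma 8(ii) gives the last term of $R$ in the same way. Its condition on $\sigma$ holds whenever that term exceeds $s^{-\beta/d}$. ∎

*Proof of Theorem 1(c).* Lemmas 7 and 8(i) supply the prior. Translating $f$ and the second outlier process by $(\frac12,0,\dots,0)$ gives a second prior, whose data law is close to the same uninformative law. The values of $f(x_0)$ under the two priors are at least $1/4$ apart. ∎

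*Proof of Theorem 4.* Here $p=q=1$, so $\gamma$ can be any constant. For large $\gamma$, we have $s_*\le n^{1-c}$, and the last term of $R$ is at most $\sigma^{d+2}$. Theorem 1(a) gives the upper bound.

The lower bound follows as in (b), with $\lambda=0$ and Lemma 9(iii) in place of (ii). When $n\sigma^d<t^2$, part (iii) is not needed, because $\sigma^{d+2}\le t^2\sigma^2/n$. ∎

## 5 Concluding remarks

We have determined, up to logarithmic factors, when a smooth deformation can be learned from two unordered point sets, and how accurately. In fixed dimension, polynomial time algorithms reach the statistical limit. The results also describe the benefit of higher orders that [1] set out to explain. A polynomial of higher degree follows the deformation over a larger window, and so collects more correct matches at the same resolution. Once the degree reaches $\lceil\beta\rceil-1$, no further increase can improve the exponents.

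Some questions remain. We do not prove that every method of lower order fails on smoother maps. Our proofs of Theorem 1(c) and of the last term of $R$ use outliers, so the largest tolerable noise for general $f$ without outliers is open. We also do not address adaptation to unknown $s,\sigma,\beta,\gamma$.

# Supplementary material

We use standard facts about a Poisson process $\Gamma$ with finite intensity $\kappa$. Bernstein's inequality gives, w.o.p.,
$$\Big|\sum_{e\in\Gamma}a(e)-\int a\,d\kappa\Big|\le t\|a\|_{L^2(\kappa)}+t^2\|a\|_\infty. \tag{5}$$
The Mecke formula states that $\mathsf E\sum_{e\in\Gamma}F(e,\Gamma)=\int\mathsf EF(e,\Gamma+e)\,d\kappa(e)$.

Put $D_eF(\Gamma)=F(\Gamma+e)-F(\Gamma)$. For bounded $F$ and an intensity depending smoothly on $\theta$, the perturbation formula and the Fock space isometry [19, Chapters 18 and 19] give
$$\frac{d}{d\theta}\mathsf EF=\int\dot\kappa(e)\,\mathsf E[D_eF]\,de,\qquad\int\big(\mathsf E[D_{e_1}\cdots D_{e_j}F]\big)^2d\kappa^{\otimes j}\le j!\,\mathsf EF^2. \tag{6}$$

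### Proof of Lemma 5

Write $S(g_*)-S(g)=\sum_{x,y}H(x,y)$, and put $\Delta=(\delta+h^\beta)/\tau$. Then $|H|\lesssim\Delta$. By (2), all of $h,\tau,\Delta$ are at least $n^{-C}$, and $\tau=o(h)$.

*Correct pairs.* Let $\bar K$ be the convolution of $K$ with $\mathcal N(0,(\sigma/\tau)^2I)$. Uniformly over $\sigma\le\tau$,
$$\bar K(0)-\bar K(v)=\int|\hat k(\omega)|^2e^{-2\pi^2\sigma^2|\omega|^2/\tau^2}\big(1-\cos(2\pi\omega\cdot v)\big)\,d\omega\asymp\min\{1,|v|^2\}.$$
For the lower bound it suffices to take $\sigma=\tau$. The integral is then positive for $v\ne0$, has a nondegenerate Hessian at $0$, and has a positive limit at infinity. Wrapping on the torus adds an even function with exponentially small $C^2$ norm, which does not affect this estimate.

Equivalence of norms on polynomials gives $\int w\min\{\tau^2,|g-g_*|^2\}\asymp h^d\delta^2$. Since $\|f-g_*\|_Q\lesssim h^\beta$, the expected contribution of the correct pairs lies between
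$$sh^d\tau^{-2}(c\delta^2-Ch^{2\beta})\quad\text{and}\quad Csh^d\tau^{-2}(\delta^2+h^{2\beta}).$$
By (5), their contribution deviates from its mean by $O(\Delta t^2\sqrt{sh^d})$ w.o.p.

*Mean of the false pairs.* We claim that
$$\Big|\int Hq\,dy\Big|+\Big|\int Hp\,dx\Big|\lesssim\Delta\tau^{d+\gamma},\qquad\Big|\iint Hpq\Big|\lesssim\Delta h^d\tau^{d+2\gamma}. \tag{7}$$
The function $H$ is a signed mixture, of total weight $O(\Delta)$, of functions
$$W(x)\,\tau^{-d}\int k\Big(\frac{y-z}\tau\Big)\tilde k\Big(\frac{\tilde g(x)-z}\tau\Big)dz.$$
Here $\tilde g$ is admissible, $\tilde k$ is $k$ or a first derivative of $k$, and $W$ is supported in $Q$ with derivatives of order $j\le M$ bounded by $Ch^{-j}$. If $\delta=\tau$, take the two terms that define $H$. If $\delta<\tau$, differentiate along the segment from $g_*$ to $g$. This segment is admissible, because its linear parts differ by $O(\tau/h)$.

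Taylor expansion of $q$ and the vanishing moments give $|\int k((y-z)/\tau)q(y)\,dy|\lesssim\tau^{d+\gamma}$.

The integral $\int W(x)p(x)\tilde k((\tilde g(x)-z)/\tau)\,dx$ obeys the same bound. Indeed, $\tilde g$ has an inverse with bounded derivatives near $Q$, so the integrand is supported in a set of diameter $O(\tau)$. Replacing $p$ by its Taylor polynomial there costs $O(\tau^{d+\gamma})$. After the substitution $y=\tilde g(x)$, the remaining factor multiplying $\tilde k$ has $M$-th derivatives $O(h^{-M})$. Its integral against $\tilde k$ is therefore $O(\tau^d(\tau/h)^M)=O(\tau^{d+\gamma})$.

The relevant $z$ lie in a set of volume $O(h^d)$, and (7) follows. By the Mecke formula, the sum $T$ over false pairs satisfies $|\mathsf ET|\lesssim\Delta n^2h^d\tau^{d+2\gamma}$.

*Fluctuation of the false pairs.* Colour each correct match and each outlier red or blue by a fair coin. Let $T'$ be the sum of $H(x,y)$ over red $x$ and blue $y$. Averaging over the colours gives $T/4$. The red points of $X$ and the blue points of $Y$ are independent Poisson processes, with intensities $np/2$ and $nq/2$.

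Put $\mu=n\tau^d$, $a(x)=\sum_{y\text{ blue}}H(x,y)$ and $b(y)=\frac n2\int Hp\,dx$. Then
$$T'-\mathsf ET'=\Big(\sum_{x\text{ red}}a(x)-\frac n2\int ap\Big)+\Big(\sum_{y\text{ blue}}b(y)-\frac n2\int bq\Big).$$
By (7) and (2), both $|\mathsf Ea(x)|$ and $|b(y)|$ are $O(\Delta\mu\tau^\gamma)=O(\Delta\sqrt\mu)$. Both $a$ and $b$ are supported in sets of volume $O(h^d)$.

Apply (5) to $a(x)$ on a polynomially fine grid, and extend by Lipschitz continuity. Apply it also to the number of points $y$ for which $H(\cdot,y)\ne0$. This gives, w.o.p.,
$$\|a\|_\infty\lesssim\Delta t^2\sqrt{1+\mu},\qquad\|a\|_1\lesssim\Delta t^2\tau^dnh^d.$$
Hence $n\|a\|_2^2\lesssim\Delta^2t^4\mu nh^d$. For $\mu\ge1$ this follows from the first bound, and for $\mu<1$ it follows from $\|a\|_2^2\le\|a\|_\infty\|a\|_1$.

Now apply (5) to the two brackets, conditioning on the blue points in the first. W.o.p.,
$$|T'-\mathsf ET'|\le B:=C\Delta t^4\big(1+\sqrt{n^2\tau^dh^d}\big).$$
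The variable $(T'-\mathsf ET')/B$ has second moment $n^{O(1)}$, so $\mathsf E(|T'-\mathsf ET'|/B-1)_+=n^{-\omega(1)}$. Jensen's inequality over the colours, followed by Markov's inequality, gives $|T-\mathsf ET|\le8B$ w.o.p.

Together, the error terms are at most $Csh^d\tau^{-2}(\delta+h^\beta)\varepsilon$. This proves (3). ∎

### Proof of Lemma 6

It suffices to obtain time $n^{1+O(\eta)}$ for small $\eta$. Increase $M$ so that $M\ge\beta\gamma/(d\eta)$. The last condition of (2) then holds whenever the resolution is at least $n^{-\beta/d}$ and the window is at least $n^\eta$ times larger.

The kernel $K$ is polynomial on each of finitely many boxes. A range tree storing the monomials of the points of $Y$ therefore evaluates $S(g)$ in time $|X\cap Q|\,t^{O(1)}$. All scores used below belong to a fixed family of polynomial size, so (3) holds for all of them.

*Coarse search.* Put $\tau_0=\max\{\sigma,n^{-1/d-\eta}\}$ and use cubes of side $h_0\asymp\tau_0n^{2\eta}$. Since $n\tau_0^{d+2\gamma}=o(1)$, for small $\eta$ the conditions (2) hold and $\varepsilon(h_0,\tau_0)=o(\tau_0)$.

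On one cube, search all of $\mathcal G_{c\tau_0}$. There are $\tau_0^{-d}n^{O(\eta)}$ candidates, each costing $n^{1+O(\eta)}\tau_0^d$. Then visit the other cubes, each adjacent to one already visited. The constant term is known to within $O(h_0)$, which leaves $n^{O(\eta)}$ candidates per cube. By (3), the result has uniform error at most $Cc\tau_0$.

*Refinement.* For small $\eta$, the parameters of Algorithm 1 satisfy $\tau\le\tau_0$ and $h\ge\tau_0n^\eta$. On each cube of side $h$, interpolate the coarse estimate at a fixed unisolvent set of points, rescaled to the cube. For small $c$, this gives a polynomial within $\tau_0$ of $g_*$.

Suppose we have a polynomial within $r=2^{-j}\tau_0$ of $g_*$, where $r\ge C_1\varepsilon(h,\tau)$ and $C_1$ is large. Use the resolution $\tau'=\max\{\tau,r\}$. Then $\varepsilon(h,\tau')\le r/C_1$. This is clear if $r\le\tau$. If $r>\tau$, then $nr^d\le1$, so $\varepsilon(h,r)/r\lesssim\varepsilon(h,\tau)/\tau+r^{2\gamma}=o(1)$.

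Maximize the score over the $O(1)$ elements of $\mathcal G_{cr}$ within $2r$ of the current polynomial. By (3), the maximizer is within $r/2$ of $g_*$. After $O(t)$ rounds the error is $O(\varepsilon(h,\tau))$. ∎

### Proof of Lemma 7

*The prior.* Let $\chi$ be smooth, supported in $(-1,1)^d$, and equal to $1$ near $[-\frac12,\frac12]^d$. Put $a_j=c2^{-j\beta}/j^2$ and
$$f=\mathrm{id}+\nabla\Phi,\qquad\Phi(x)=\sum_{j\ge1}\ \sum_{z\in2^{-j}\mathbb Z^d/\mathbb Z^d}a_j\,\chi(2^j(x-z))\,U_{j,z}\cdot(x-z),$$
where the $U_{j,z}$ are independent and uniform on $[-1,1]^d$. Level $j$ contributes $O(c/j^2)$ to $\|\nabla\Phi\|_\beta$. For small $c$, the map $f$ is thus an allowed diffeomorphism with $|\nabla\Phi|\le1/8$, $\|D^2\Phi\|\le1/2$ and $\det Df\ge1/2$.

Assume for now that $\sigma>0$. The correct matches have intensity $\kappa(x,y)=s\varphi_\sigma(y-f(x))$, with marginals $\kappa_1=s$ and $\kappa_2\le2s$. Put $\nu=100n$, and give the outliers intensities $\nu-\kappa_1$ and $\nu-\kappa_2$. Then $p=q=100$.

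Let $P$ be the resulting mixture over $f$. Let $P_\emptyset$ be the law of two independent Poisson processes of intensity $\nu$. Below, $f'=\mathrm{id}+\nabla\Phi'$ is an independent copy of $f$.

*Two properties of the prior.* Take distinct points $x_1,\dots,x_k$. Let $\rho_1=1$, let $\rho_i=\min_{j<i}|x_i-x_j|_\infty$ for $i>1$, and put $a(\rho)=\rho^\beta/\log^2(e/\rho)$. For any points $y_i$ and any $0<\sigma'\lesssim1$,
$$\mathsf E\prod_i\varphi_{\sigma'}(f(x_i)-y_i)\le\prod_iC\max\{\sigma',a(\rho_i)\}^{-d}. \tag{8}$$
To see this, take the least $j$ with $2^{1-j}\le\rho_k$, and the grid point $z$ of level $j$ nearest to $x_k$. The variable $U_{j,z}$ enters $f(x_k)$ as $a_jU_{j,z}$, and does not enter $f(x_i)$ for $i<k$. Averaging over it bounds the last factor as claimed, and induction gives (8).

For a decreasing $F\ge0$, successive integration also gives
$$\int\prod_iF(\rho_i)\,dx_1\cdots dx_k\le k!\Big(\int F(|x|_\infty)\,dx\Big)^k. \tag{9}$$

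The second property concerns cycles. Take indices modulo $k$, and let $e_i$ be a shortest representative of $f'(x_{i+1})-f(x_i)$. Lift the points successively to $\mathbb R^d$ so that their increments $\Delta_i$ satisfy
$$e_i=\Delta_i+\nabla\Phi'(x_{i+1})-\nabla\Phi(x_i).$$
Now $\nabla\Phi(x_i)\cdot\Delta_i$ is within $|\Delta_i|^2/4$ of $\Phi(x_{i+1})-\Phi(x_i)$, and these differences sum to zero by periodicity. The same holds for $\nabla\Phi'(x_{i+1})\cdot\Delta_i$ and $\Phi'$. Hence $\sum e_i\cdot\Delta_i\ge\frac12\sum|\Delta_i|^2$, so
$$\sum_i|x_{i+1}-x_i|^2\le4\sum_i|e_i|^2. \tag{10}$$
Also, $|f(x_1)-f'(x_1)|\le|e_1|+2|x_2-x_1|$. Gaussian upper and lower bounds on $\varphi$ now give
$$\prod_{i=1}^k\varphi_{\sqrt2\sigma}(e_i)\le C^k\varphi_{C\sigma}(f(x_1)-f'(x_1))\prod_{i<k}\varphi_{C\sigma}(x_{i+1}-x_i). \tag{11}$$

*A truncated second moment.* For a finite set $J\subset\mathbb T$, define
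$$W(J)=\Big(\frac s{\nu^2}\Big)^{|J|}\mathsf E\sum_{\pi\in\mathrm{Sym}(J)}\prod_{x\in J}\varphi_{\sqrt2\sigma}(f(x)-f'(\pi x)),$$
$$\Xi=\sum_{k\ge1}\frac{s^k}{k!}\int\min\{1,W(\{x_1,\dots,x_k\})\}\,dx.$$
We show that
$$\mathrm{TV}(P,P_\emptyset)\le\Xi+\sqrt{3\Xi}. \tag{12}$$

Given $f$, the likelihood ratio with respect to $P_\emptyset$ is a sum over partial matchings $\mathfrak m$ between $X$ and $Y$:
$$\Lambda_f=e^s\sum_{\mathfrak m}\prod_{(x,y)\in\mathfrak m}\frac{\kappa(x,y)}{\nu^2}\prod_{x\text{ unmatched}}\Big(1-\frac{\kappa_1(x)}\nu\Big)\prod_{y\text{ unmatched}}\Big(1-\frac{\kappa_2(y)}\nu\Big).$$
Call a set *good* if all its nonempty subsets have $W\le1$. Let $\tilde\Lambda_f$ keep only the matchings whose set of first coordinates is good, and put $\tilde\Lambda=\mathsf E_f\tilde\Lambda_f$. The first coordinates of the correct matches form a Poisson process of intensity $s$. A union bound over its subsets gives $\mathsf E_\emptyset\tilde\Lambda\ge1-\Xi$.

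Expand $\mathsf E_\emptyset[\Lambda_f\Lambda_{f'}]$ over two matchings. Their union splits into alternating paths and cycles. An isolated point counts as a path, and a common edge counts as a cycle. The weights are nonnegative and multiply over components. By the exponential formula, the expectation equals $e^{2s-2\nu}$, times the exponential of the total path weight, times the sum over collections of cycles.

A path has weight $\nu$, times a factor $\kappa/\nu$ or $\kappa'/\nu$ for each edge, times an "unmatched" factor at each of its two ends. Choose one end. This means choosing a point, its cloud, and the matching that misses it. These choices have total weight $4(\nu-s)$.

From that end, the remaining factors are the transition densities and the stopping probability of a Markov chain that alternates between $\kappa/\nu$ and $\kappa'/\nu$. The chain stops almost surely, so these factors integrate to one. Each path is counted twice, so the total path weight is $2(\nu-s)$. This cancels the prefactor exactly.

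A collection of cycles is a permutation of its points in $X$. After the points in $Y$ are integrated out, each step of the permutation has weight
$$G(x,x')=(s/\nu)^2\varphi_{\sqrt2\sigma}(f(x)-f'(x')).$$
For the truncated ratios, retain only the requirement that the points of $X$ on cycles form a good set. This can only increase the sum, and it leaves the paths unrestricted. Averaging over $f,f'$ gives $\mathsf E_\emptyset\tilde\Lambda^2\le1+\Xi$. Thus $\mathsf E_\emptyset(\tilde\Lambda-1)^2\le3\Xi$, and (12) follows.

*Case 1: the second term of the maximum is the larger.* Then $\sigma\ge n^{-O(1)}$ and $s/\nu\to0$. Integrating (11) gives
$$\operatorname{tr}G^k\le(Cs^2/n^2)^k\int\varphi_{C\sigma}(f-f').$$
Bound $\min\{1,W\}$ by $W$, and decompose permutations into cycles:
$$1+\Xi\le\mathsf E\exp\Big(\sum_{k\ge1}\frac{\operatorname{tr}G^k}k\Big)\le\mathsf E\exp\Big(\frac{Cs^2}{n^2}\int\varphi_{C\sigma}(f-f')\Big).$$
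Splitting at radius $\sigma^{1/\beta}$ and using $\beta>1$, we get
$$\int\max\{\sigma,a(|x|_\infty)\}^{-d}dx\lesssim t^{2d}\sigma^{-d(\beta-1)/\beta}.$$
Expand the last exponential, and apply (8), conditionally on $f'$, and then (9). This yields
$$\Xi\le\sum_{k\ge1}\big(Ct^{2d}s^2n^{-2}\sigma^{-d(\beta-1)/\beta}\big)^k=o(1).$$

*Case 2: the first term is the larger.* Fix $n$ and let $\sigma\downarrow0$. By (10), every term of $W(J)$ with $\pi\ne\mathrm{id}$ tends to zero. By (8),
$$\limsup_{\sigma\downarrow0}W(J)\le\prod_i\frac{Cs}{n^2}\,a(\rho_i)^{-d}.$$
Put $\vartheta=(1-1/t)/\beta$. Then $\min\{1,W\}\le W^\vartheta$, $(s/n^2)^\vartheta\lesssim(s/n^2)^{1/\beta}$, and $\int a(|x|_\infty)^{-d\vartheta}dx\lesssim t^{2d+1}$. The integrand in $\Xi$ is bounded by one, so the reverse Fatou lemma and (9) give
$$\limsup_{\sigma\downarrow0}\Xi\le\sum_{k\ge1}\big(Ct^{2d+1}(s^{\beta+1}/n^2)^{1/\beta}\big)^k=o(1).$$
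Total variation is lower semicontinuous under weak convergence, so the conclusion holds at $\sigma=0$.

Finally, adding Gaussian noise to every point of $Y$ turns the law at $\sigma=0$ into the law at any given $\sigma$, and preserves $P_\emptyset$. The conclusion therefore holds for every $\sigma$. ∎

### Proof of Lemma 8

Let $\kappa(x,y)=s\varphi_\sigma(y-x)$. Let $\kappa'=0$ in (i), and $\kappa'(x,y)=s\varphi_\sigma(y-x-b)$ in (ii). In both cases $\sigma\ge n^{-O(1)}$. Write
$$\kappa'-\kappa=\sum_{j\in\mathbb Z^d}\omega_je^{2\pi ij\cdot(y-x)}.$$

Let $\xi,\zeta$ be centred stationary real Gaussian fields, each with spectral weights $|\omega_j|$. We compare two models. In the first, the pairs have intensity $\kappa$, and $\zeta$ is obtained from $\xi$ by the Fourier multiplier $\omega_j/|\omega_j|$, so that $\operatorname{Cov}(\xi(x),\zeta(y))=\kappa'-\kappa$. In the second, the pairs have intensity $\kappa'$ and the fields are independent. In both, choose the outlier intensities so that the total intensities are $\nu+\xi$ and $\nu+\zeta$, where $\nu=100n$.

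An outlier intensity $\lambda$ may now take negative values. We then interpret its Poisson law as the signed measure with density $e^{-\int\lambda}\prod_i\lambda(x_i)/k!$ on $k$-tuples. This measure has total variation norm $\exp(2\int\lambda_-)$.

In the first model, given the fields, we have for test functions $-1\le a,a'\le0$,
$$\mathsf E\prod_{x\in X}(1+a(x))\prod_{y\in Y}(1+a'(y))=\exp\Big(\iint\kappa\,aa'+\int(\nu+\xi)a+\int(\nu+\zeta)a'\Big).$$
The Gaussian average depends only on the marginal laws of the fields and on $\kappa+\operatorname{Cov}(\xi,\zeta)$. This sum equals $\kappa'$ in both models. Generating functionals determine finite signed measures, so the two mixtures are equal, provided they are finite. We now prove finiteness and remove the fields that do not give valid instances.

We have $|\omega_j|\le se^{-2\pi^2\sigma^2|j|^2}$ in (i). In (ii), this bound is multiplied by $\min\{2,2\pi|j||b|\}$. In both cases, for each fixed $\alpha$,
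$$\operatorname{Var}\partial^\alpha\xi(x)\lesssim n^2t^{-3}\sigma^{2\gamma-2|\alpha|}.$$
Gaussian tails on a polynomially fine grid give $\|\partial^\alpha\xi\|_\infty\lesssim nt^{-1/2}\sigma^{\gamma-|\alpha|}$ for all $|\alpha|\le\lceil\gamma\rceil$, with probability $1-o(1)$. By interpolation, the event $\mathcal E=\{\|\xi\|_\gamma\le n,\ \|\zeta\|_\gamma\le n\}$ has probability $1-o(1)$. On $\mathcal E$, the outlier intensities are positive and $\|p\|_\gamma,\|q\|_\gamma\le L$.

Put $\lambda_0=99n$, and let $Z_\xi$ be the $L^2$ distance from $\xi$ to the set of functions bounded by $\lambda_0/2$. The first outlier intensity $\lambda$ satisfies
$$2\int\lambda_-\le2\int(|\xi|-\lambda_0)_+\le Z_\xi^2/\lambda_0,$$
and the second satisfies the same bound with $\zeta$.

The covariance operator of $\xi$ has norm at most $2n$, and $Z_\xi$ has median zero. Gaussian concentration gives $\mathsf P(Z_\xi>r)\le e^{-r^2/(4n)}$, so $\mathsf Ee^{4Z_\xi^2/\lambda_0}\lesssim1$. By Cauchy–Schwarz,
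$$\mathsf E\big[\mathbf 1_{\mathcal E^c}\,e^{(Z_\xi^2+Z_\zeta^2)/\lambda_0}\big]=o(1).$$
Thus both mixtures are finite, and conditioning on $\mathcal E$ changes each by $o(1)$. This proves (ii). In (i), the second model remains uninformative after conditioning, which completes the proof. ∎

### Proof of Lemma 9

The laws $P_0$ and $P_1$ can be coupled to agree unless a correct match starts in the support of $v$. This gives the bound $O(sh^d)$.

For (i), reveal the correct matches. The Kullback–Leibler divergence is then at most $s\|f_1-f_0\|_2^2/(2\sigma^2)\le s\|v\|_2^2/(2\sigma^2)$, and Pinsker's inequality applies.

For (ii) and (iii), fix $F=F(X,Y)$ with $|F|\le1$. It suffices to bound $\frac d{d\theta}\mathsf E_\theta F$. The pair intensity $\kappa_\theta(x,y)=s\varphi_\sigma(y-f_\theta(x))$ has constant marginals, so both marginals of $\dot\kappa$ vanish.

*Part (ii).* Let $X^\circ,Y^\circ$ be the outliers. By (6) and the Mecke formula applied to the outliers,
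$$\frac d{d\theta}\mathsf E_\theta F=\iint\dot\kappa(x,y)\,\mathsf E_\theta F(X+x,Y+y)\,dx\,dy=\frac1{n^2}\mathsf E_\theta\Big[F\sum_{x\in X^\circ}\sum_{y\in Y^\circ}\dot\kappa(x,y)\Big].$$
Since the marginals vanish, the double sum has second moment $n^2\iint\dot\kappa^2\lesssim n^2s^2\sigma^{-d-2}\|v\|_2^2$. Cauchy–Schwarz gives (ii).

*Part (iii).* Define operators on bounded functions by $\mathsf a_xF=F(X+x,Y)$ and $\mathsf b_yF=F(X,Y+y)$. They commute, and $D_{(x,y)}=\mathsf a_x\mathsf b_y-1$. This factorization is where we use that the pairing is not observed.

Let $\chi_\sigma$ be a fixed smooth probability density, rescaled to have support of diameter less than $\sigma$ around $0$. Put
$$A(z)=\int\chi_\sigma(x-z)\,\mathsf a_x\,dx,\qquad B(z)=\int\varphi_\sigma(y-z)\,\mathsf b_y\,dy,\qquad r=AB-1.$$
At a fixed $\theta$, change variables to $z=f_\theta(x)$, and absorb this change into $F$. Then (6) becomes
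$$\frac d{d\theta}\mathsf E_\theta F=n\int v(z)\cdot\mathsf E[\mathsf a_z\nabla B(z)F]\,dz,$$
where the pairs now have intensity $\kappa(x,y)=n\varphi_\sigma(y-x)$.

We rewrite this expression so that every term contains at least two difference operators. Commutativity gives
$$\mathsf a_z\nabla B=A\nabla B+(\mathsf a_zB-1)(A\nabla B)-r\,(\mathsf a_z\nabla B). \tag{13}$$
Write $\{U,B\}=\partial_1U\,\partial_2B-\partial_2U\,\partial_1B$. Integration by parts gives $\int(v\cdot\nabla B)U=\int\psi\{U,B\}$. For a polynomial $\Pi$, the chain rule gives
$$\{A\Pi(r),B\}=\{A,B\}\big(\Pi(r)+(1+r)\Pi'(r)\big).$$
Take $\Pi(r)=\sum_{j=0}^{k-1}(-r)^j$ with $k=\lceil t\rceil$. Since $(1+r)\Pi(r)=1-(-r)^k$, we obtain the exact identity
$$\int v\cdot A\nabla B=-\sum_{j=1}^{k-1}\int(v\cdot A\nabla B)(-r)^j+k\int\psi\,\{A,B\}(-r)^{k-1}. \tag{14}$$

Put $\mu=n\sigma^d$. The factors $r$, $A\nabla B$ and $\{A,B\}$ contain $i=0,1,2$ derivatives, respectively. Each has the form $\iint H_z(x,y)D_{(x,y)}\,dx\,dy$, where $H_z$ vanishes unless $|x-z|\le\sigma$, and
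$$\iint H_z^2/\kappa\lesssim\sigma^{-2i}/\mu.$$
This follows from $\int(\partial^\alpha\varphi_\sigma(y-z))^2/\varphi_\sigma(y-x)\,dy\lesssim\sigma^{-2|\alpha|}$ for $|x-z|\le\sigma$. That bound is a Gaussian integral in $\mathbb R^d$, and wrapping can only decrease it, by Cauchy–Schwarz.

Consider a product $O(z)$ of $j$ such factors, with $i$ derivatives in total. Its kernels at $z$ and $z'$ have disjoint supports if $|z-z'|>2\sigma$. Cauchy–Schwarz and the second part of (6) therefore give, for any function $U$,
$$\Big|\int U(z)\,\mathsf E[O(z)F]\,dz\Big|\le\sqrt{j!}\,(C/\mu)^{j/2}\sigma^{d/2-i}\|U\|_2. \tag{15}$$
The last two terms of (13) also satisfy (15), with $j=2$ and $i=1$. For them, $z$ is itself the first coordinate of one inserted pair, and the kernel is $U(z)\,\partial_z^\alpha\varphi_\sigma(y-z)H_z(x',y')$. Its square, integrated against $1/\kappa^{\otimes2}$, is $O(\|U\|_2^2\sigma^{-2}/(n\mu))$, as required.

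Combining (13), (14) and (15),
$$\Big|\frac d{d\theta}\mathsf E_\theta F\Big|\lesssim n\sigma^{d/2-1}\|v\|_2\sum_{j=2}^k\sqrt{j!}\Big(\frac C\mu\Big)^{j/2}+nk\sigma^{d/2-2}\|\psi\|_2\Big(\frac{Ck}\mu\Big)^{k/2}.$$
Since $\mu\ge t^2$, the sum is $O(1/\mu)$ and the last term is $n^{-\omega(1)}$. This gives (iii). ∎

### Proof of Corollary 3

The proof of Theorem 1(a) gives $\sup|\hat f-f|=o(\tau)$. On this event, let $\rho\ge2\tau$. A correct pair is missed only if its noise exceeds $\rho/2$. A false pair is declared only if $|y-f(x)|\le2\rho$, and the expected number of such pairs is $O(n^2\rho^d)$.

If $n^2\sigma^d=o(s)$, then $n^2\tau^d=o(s)$ by (4). Any $\rho$ with $\tau\ll\rho\ll(s/n^2)^{1/d}$ gives the first claim of (i). For (ii), take $\rho=C\tau\sqrt t$ with $C$ large. Both expected counts then tend to zero.

For the converse in (i), take $f=\mathrm{id}$, $u=1$ and outlier intensity $n$. The posterior weight of a partial matching is proportional to $\prod s\varphi_\sigma(y-x)/n^2$, and every factor is at most a constant $C'$. Deleting an edge shows that each pair $e$ has posterior probability $\pi_e\le C'/(1+C')$ of being correct. The expected number of errors of any method is therefore at least
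$$\mathsf E\sum_e\min\{\pi_e,1-\pi_e\}\ge\frac{\mathsf E\sum_e\pi_e}{1+C'}=\frac s{1+C'}.\qquad∎$$
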